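# Agnostic Private Density Estimation for GMMs via a Single Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afzali, Ashtiani and Liaw (2025) proved that mixtures of $k$ unrestricted Gaussians in $\mathbb R^d$ can be learned privately in the agnostic setting from about $k^2d^4$ samples. We give a short proof of a stronger statement. The learner draws once from an exponential mechanism that charges a fixed price per component. Privacy and accuracy both rest on one observation: a component that the data does not support can be deleted at almost no cost. The only outside tools are textbook VC bounds and Pinsker's inequality. The approximation factor drops from $21$ to $3$, and the sample size drops to about $kd^2$, which matches the known lower bound up to logarithmic factors.

## 1 Introduction

A density estimator receives independent samples from an unknown distribution $g$ and tries to approximate $g$ in total variation distance. In the agnostic setting nothing is assumed about $g$, and the estimator is compared with the best member of a given class.

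**Definition 1.1 (Agnostic density estimation).** An algorithm is a *$C$-agnostic $(n,\alpha,\beta)$-learner* for a class $\mathcal F$ if, given $n$ i.i.d. samples from any distribution $g$, its output $\hat f$ satisfies
$$d_{\rm TV}(\hat f,g)\le C\cdot\mathrm{OPT}+\alpha,\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}d_{\rm TV}(f,g),$$
with probability at least $1-\beta$.

We want a learner that is also differentially private (Definition 2.4). The class of interest is that of Gaussian mixture models (GMMs), with no bounds on the means, covariances or weights.

### 1.1 Private density estimation for GMMs

A finite class can be learned by private hypothesis selection (Bun et al., 2019; Aden-Ali et al., 2021a). This does not settle the case of GMMs, which have neither a finite cover nor a locally small one (Aden-Ali et al., 2021b). The realizable case $\mathrm{OPT}=0$ was solved by Afzali et al. (2024), and Ashtiani, Majid and Narayanan (2024) improved the bound. The agnostic case is the following theorem.

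**Theorem 1.2 (Afzali, Ashtiani and Liaw, 2025).** Mixtures of $k$ Gaussians in $\mathbb R^d$ have an $(\varepsilon,\delta)$-differentially private $21$-agnostic $(n,\alpha,\beta)$-learner with
$$n=\tilde O\left(\frac{k^2d^4+kd^2\log(1/\delta\beta)+\log^2(1/\beta)}{\alpha^2\varepsilon}\right).\tag{1.1}$$

Their proof first builds a list globally stable learner. This takes robust sample compression (Ashtiani et al., 2020), a locally small cover for single Gaussians (Afzali et al., 2024), and a decomposition lemma for mixtures (Ashtiani et al., 2018). The learner is run on many blocks of data, and each list is filtered around a minimum distance estimate. A private binary search finds the filtering radius, and the Choosing Mechanism makes the final selection.

More recently, Afzali et al. (2026) showed that every agnostically learnable class is also privately agnostically learnable. Their bound multiplies two non-private sample complexities. With the GMM learner of Ashtiani et al. (2020) as the black box, it gives about $k^2d^4\log(1/\delta)/(\alpha^4\varepsilon)$ samples, so it does not recover (1.1). We therefore ask:

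> Can Theorem 1.2 be proved in the same way as for a finite class, by one draw from the exponential mechanism?

### 1.2 Our contributions

We show that it can.

**Theorem 1.3 (Private agnostic learning of GMMs).** Let $\alpha,\beta,\delta\in(0,1)$ and $\varepsilon>0$. Mixtures of $k$ Gaussians in $\mathbb R^d$ have an $(\varepsilon,\delta)$-differentially private $3$-agnostic $(n,\alpha,\beta)$-learner, which outputs such a mixture, with
$$n=\tilde O\left(\frac{kd^2+\log(1/\beta)}{\alpha^2}+\frac{kd^2+k\log(1/\delta)+\log(1/\beta)}{\alpha\varepsilon}\right).$$

This implies Theorem 1.2, since both terms are at most (1.1) for $\varepsilon\le1$, and indeed for $\varepsilon\le kd^2$. (As $\varepsilon\to\infty$ the expression (1.1) tends to zero. It must then be read with the non-private cost added, and that cost is our first term.)

For constant $\beta$, the bound matches the lower bound of Ashtiani, Majid and Narayanan (2024) up to logarithmic factors. Their lower bound holds for $k\ge2$, small $\alpha$ and $\varepsilon$, and $\delta\le(\alpha\varepsilon/d)^{O(1)}$. To our knowledge it had been matched only in the realizable case, when $d=1$ or $d$ is large compared with $k^2$. Like the earlier learners, ours is not computationally efficient.

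Here is the idea. Call a Gaussian *unsupported* if the whole data set lies in a simple region to which that Gaussian gives almost no mass. After discretization, every data set supports only $n^{O(d^2)}$ Gaussians. We run the exponential mechanism over mixtures of these, and we allow the weights to sum to less than one. The loss measures how much of the data a mixture leaves uncovered, so deleting an unsupported component barely increases it. We use this fact twice.

- **Utility.** The best mixture can be pruned to one whose components are all supported.
- **Privacy.** A mixture that is available on one data set but not on a neighbouring one has a component that can be deleted. Since every component carries a price, this mixture is far less likely than its pruned version. Such mixtures have total probability below $\delta$.

The proof needs no sample splitting, compression scheme, stable learner or composition theorem, and it never estimates $\mathrm{OPT}$.

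### 1.3 Paper organization

Section 2 states the three standard facts we use. Section 3 counts the supported Gaussians, and Section 4 constructs the sets on which mixtures are tested. Section 5 gives the algorithm and proves Theorem 1.3. Section 6 records where the ideas come from.

Afzali et al. (2025) also prove a general reduction from private learning to list global stability. We do not need it, but Appendix A gives it a short independent proof.

## 2 Preliminaries

Let $\mathcal G_d$ be the class of Gaussians on $\mathbb R^d$ with positive definite covariance, and let $k\text{-mix}(\mathcal G_d)$ be the class of mixtures of at most $k$ of them. We identify a mixture with its density, and write $d_{\rm TV}(f,f')=\sup_A|f(A)-f'(A)|$. The empirical measure of a data set $D\in(\mathbb R^d)^n$ is $\hat g_D$. A *quadratic* is a polynomial on $\mathbb R^d$ of degree at most two. It has $\binom{d+2}2\le3d^2$ coefficients.

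We assume $n\ge4kd$ in Sections 3–5. Our families of sets are Borel-parametrized by finitely many reals, so suprema over them are universally measurable.

**Fact 2.1 (Counting patterns; Devroye and Lugosi, 2001, Chapter 4).** As $z$ ranges over $\mathbb R^p$, a list of $N$ affine inequalities $a_j\cdot z\ge b_j$ takes at most $(N+1)^{p+1}$ patterns of truth values.

This is Sauer's lemma, applied to the nonnegativity sets of a function space of dimension at most $p+1$.

**Fact 2.2 (VC inequality; Devroye, Györfi and Lugosi, 1996, Theorem 12.5).** Suppose a family $\mathcal A$ cuts out at most $s$ subsets from any $n$ points. Then for every distribution $g$ and every $t>0$,
$$\Pr_{D\sim g^n}\Big[\sup_{A\in\mathcal A}|\hat g_D(A)-g(A)|>t\Big]\le8s\,e^{-nt^2/32}.$$

**Fact 2.3 (Pinsker's inequality for Gaussians).** If $\Sigma,\Sigma'\succeq\tau I$ with $0<\tau\le1$, then
$$d_{\rm TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)\le\frac1{2\tau}\sqrt{\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_F^2}.$$

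Indeed, $4d_{\rm TV}^2$ is at most the sum of the two Kullback–Leibler divergences. This sum equals $\frac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2+\frac12(\mu-\mu')^\top(\Sigma^{-1}+\Sigma'^{-1})(\mu-\mu')$.

### 2.1 Differential privacy

Two data sets of size $n$ are *neighbours* if they differ in one entry.

**Definition 2.4 (Dwork et al., 2006a,b).** A randomized algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* (DP) if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbours $D,D'$ and all events $O$.

## 3 Gaussians supported by a data set

Before seeing the data, fix a maximal set $\mathcal C\subseteq\mathcal G_d$ whose members are pairwise more than $1/n$ apart in $d_{\rm TV}$. By maximality, every Gaussian is within $1/n$ of a member of $\mathcal C$. Let $\mathcal B$ be the family of sets $\{q\ge0\}\cup\{q'\ge0\}$, where $q$ and $q'$ are quadratics.

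**Definition 3.1 (Support).** A data set $D$ *supports* a Gaussian $\phi$ if $\phi(B)>1/n$ for every $B\in\mathcal B$ that contains all the points of $D$.

**Lemma 3.2.** Every $D\in(\mathbb R^d)^n$ supports at most $n^{30d^2}$ members of $\mathcal C$.

The reason is that the data points near a supported Gaussian cannot lie in a thin slab. They therefore determine its scale in every direction, up to a polynomial factor.

*Proof.* Let $\phi=\mathcal N(\mu,\Sigma)$ be supported, and put
$$E_\phi=\{x:(x-\mu)^\top\Sigma^{-1}(x-\mu)<n^2\},\qquad S=D\cap E_\phi .$$
By Markov's inequality, $\phi(E_\phi^c)\le d/n^2\le1/(2n)$. Since $E_\phi^c\in\mathcal B$, the set $S$ is nonempty.

For $v\ne0$, let $\sigma_\phi(v)=\sqrt{v^\top\Sigma v}$. Let $[a,b]$ be the smallest interval containing $\{v\cdot x:x\in S\}$, and put $\omega_S(v)=b-a$. The slab $\{x:(v\cdot x-a)(b-v\cdot x)\ge0\}$ has $\phi$-mass at most $\omega_S(v)/(2\sigma_\phi(v))$. Its union with $E_\phi^c$ belongs to $\mathcal B$ and contains $D$, so the slab has mass more than $1/(2n)$. Also, $|v\cdot(x-\mu)|\le n\sigma_\phi(v)$ on $E_\phi$. Hence
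$$\sigma_\phi(v)/n\le\omega_S(v)\le2n\,\sigma_\phi(v)\qquad\text{for all }v\neq0.\tag{3.1}$$

Group the supported members of $\mathcal C$ according to $S$. Whether a given point lies outside $E_\phi$ is one affine inequality in the coefficients of a quadratic. By Fact 2.1 there are at most $(n+1)^{4d^2}\le n^{5d^2}$ groups.

Fix a group, and choose affine coordinates in which one of its members is $\mathcal N(0,I)$. This preserves $d_{\rm TV}$ and (3.1). For unit vectors $v$, applying (3.1) to that member gives $1/n\le\omega_S(v)\le2n$. Applying it to any member $\phi=\mathcal N(\mu,\Sigma)$ then gives $1/(2n^2)\le\sigma_\phi(v)\le2n^2$. Moreover, any $x\in S$ has $\|x\|\le n$ and $\|x-\mu\|\le2n^3$. Thus $\Sigma\succeq n^{-5}I$, and the $d+d^2\le2d^2$ entries of $(\mu,\Sigma)$ lie in $[-n^5,n^5]$.

Cut this box of parameters into cubes of side $n^{-7}$. By Fact 2.3, two members in the same cube would be within $d/n^2<1/n$ of each other, contrary to the choice of $\mathcal C$. So the group has at most $(2n^{12})^{2d^2}\le n^{25d^2}$ members. ∎

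## 4 Test sets for mixtures

The distance between two mixtures is attained on the set $\{f>f'\}$. We round these sets so that Fact 2.1 can count them. For quadratics $q_1,\dots,q_{2k}$, define
$$r_i(x)=\Big\lfloor n\,e^{\,q_i(x)-\max_jq_j(x)}\Big\rfloor,\qquad A=\Big\{x:\sum_{i\le k}r_i(x)>\sum_{i>k}r_i(x)\Big\}.\tag{4.1}$$
Let $\mathcal A_0$ be the family of all such sets $A$, and let
$$\mathcal A_{j+1}=\{A\cap B:A\in\mathcal A_j,\ B\in\mathcal B\}.$$
Since $\mathbb R^d\in\mathcal B$, we have $\mathcal A_0\subseteq\mathcal A_1\subseteq\dots\subseteq\mathcal A_k$.

**Lemma 4.1.**

(a) For all $f,f'\in k\text{-mix}(\mathcal G_d)$, some $A\in\mathcal A_0$ satisfies $d_{\rm TV}(f,f')\le f(A)-f'(A)+2k/n$.

(b) The family $\mathcal A_k$ cuts out at most $n^{O(kd^2)}$ subsets from any $n$ points.

*Proof.* (a) Splitting components if necessary, write $f=\sum_{i\le k}e^{q_i}$ and $f'=\sum_{k<i\le2k}e^{q_i}$, and take $A$ from (4.1). Let $U=\max_je^{q_j}\le f+f'$. Then $0\le e^{q_i}-Ur_i/n\le U/n$ for each $i$. So $f-f'$ is within $kU/n$ of $\frac Un\big(\sum_{i\le k}r_i-\sum_{i>k}r_i\big)$, and $|f-f'|\le kU/n$ wherever $A$ and $\{f>f'\}$ disagree. Therefore
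$$d_{\rm TV}(f,f')-\big(f(A)-f'(A)\big)=\int_{A\triangle\{f>f'\}}|f-f'|\le\frac{2k}n .$$

(b) Each $r_i(x)$ lies in $\{0,\dots,n\}$. For an integer $1\le s\le n$, we have $r_i(x)\ge s$ exactly when $q_i(x)-q_j(x)\ge\log(s/n)$ for all $j$. A set in $\mathcal A_k$ is specified by $4k$ quadratics. Whether it contains a given point is thus decided by a fixed list of $4k^2n+2k$ affine inequalities in at most $12kd^2$ coefficients. Apply Fact 2.1 to the inequalities of all $n$ points. ∎

## 5 Agnostic private learning of GMMs

### 5.1 The algorithm

A *piece* is a measure $w\phi$ with $\phi\in\mathcal C$ and $w\in\{1/n,2/n,\dots,1\}$. It is *supported* if $\phi$ is. By Lemma 3.2, every data set supports at most $M=n^{31d^2}$ pieces.

A *candidate* $h$ is a multiset of at most $k$ pieces, possibly empty, with total weight at most $1$. We write $|h|$ for its number of pieces, $h(A)$ for the total mass they give to $A$, and $h-u$ for $h$ with one copy of the piece $u$ removed. Let $\mathcal H_D$ be the set of candidates whose pieces are all supported by $D$. It contains the empty candidate, and $|\mathcal H_D|\le(M+1)^k$.

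The *loss* of any candidate is
$$\ell_D(h)=\sup_{A\in\mathcal A_{|h|}}\big(\hat g_D(A)-h(A)\big).$$
It changes by at most $1/n$ when $D$ is replaced by a neighbour.

> **Algorithm 1.** Input: $D\in(\mathbb R^d)^n$. Set $\theta=\delta e^{-3\varepsilon}/(2M)$.
>
> 1. Draw $h\in\mathcal H_D$ with probability proportional to $W_D(h)=\theta^{|h|}\exp\big(-\varepsilon n\,\ell_D(h)/2\big)$.
> 2. Return the mixture $\hat f$ obtained by scaling $h$ to total weight $1$. If $h$ is empty, return $\hat f=\mathcal N(0,I)$.

The next lemma is the key step. It is the reason why the loss is one-sided and why the test family grows with $|h|$.

**Lemma 5.1 (Deletion).** If $D$ does not support a piece $u$ of a candidate $h$, then $\ell_D(h-u)\le\ell_D(h)+1/n$.

*Proof.* Choose $B\in\mathcal B$ containing $D$ with $u(B)\le1/n$. For $A\in\mathcal A_{|h|-1}$ we have $A\cap B\in\mathcal A_{|h|}$ and $\hat g_D(A)=\hat g_D(A\cap B)$. Hence
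$$\hat g_D(A)-(h-u)(A)\le\hat g_D(A\cap B)-(h-u)(A\cap B)\le\ell_D(h)+u(B).\qquad∎$$

### 5.2 Proof of Theorem 1.3

**Utility analysis.** Let $D\sim g^n$. By Lemma 4.1(b) and Fact 2.2, with probability at least $1-\beta/2$,
$$\eta:=\sup_{A\in\mathcal A_k}|\hat g_D(A)-g(A)|=O\left(\sqrt{\frac{kd^2\log n+\log(1/\beta)}n}\right).\tag{5.1}$$
Take any $f\in k\text{-mix}(\mathcal G_d)$, and put $\Delta=d_{\rm TV}(f,g)$.

*Step I: a good candidate is available.* Round the weights of $f$ down to multiples of $1/n$, drop the components of weight zero, and move each Gaussian to a member of $\mathcal C$ within distance $1/n$. The resulting candidate $h_0$ has $h_0(A)\ge f(A)-2k/n$ for all $A$. So $\ell_D(h_0)\le\Delta+\eta+2k/n$. Delete its unsupported pieces one at a time. By Lemma 5.1,
$$\ell^*:=\min_{h\in\mathcal H_D}\ell_D(h)\le\Delta+\eta+3k/n.$$

*Step II: the drawn candidate is nearly as good.* Since $\theta^k\le\theta^{|h|}\le1$, the probability of drawing $h$ with $\ell_D(h)>\ell^*+t$ is at most $(M+1)^k\theta^{-k}e^{-\varepsilon nt/2}$. This equals $\beta/2$ for
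$$t=\frac2{\varepsilon n}\Big(k\log\frac{M+1}\theta+\log\frac2\beta\Big)=O\left(\frac{kd^2\log n+k\log(1/\delta)+\log(1/\beta)}{\varepsilon n}+\frac kn\right).\tag{5.2}$$

*Step III: small loss gives small distance.* Suppose $\ell_D(h)\le\ell^*+t$. Apply Lemma 4.1(a) to $f$ and $\hat f$ to get a set $A\in\mathcal A_0\subseteq\mathcal A_{|h|}$. We have $\hat f(A)\ge h(A)$ and $f(A)\le\hat g_D(A)+\Delta+\eta$, so
$$d_{\rm TV}(f,\hat f)\le f(A)-h(A)+\frac{2k}n\le\Delta+\eta+\ell_D(h)+\frac{2k}n\le2\Delta+2\eta+t+\frac{5k}n.$$

Neither failure event depends on $f$. By the triangle inequality, and taking the infimum over $f$, with probability at least $1-\beta$ we have
$$d_{\rm TV}(\hat f,g)\le3\,\mathrm{OPT}+2\eta+t+5k/n.$$
By (5.1) and (5.2), the excess $2\eta+t+5k/n$ is at most $\alpha$ for the sample size stated in the theorem.

**Privacy analysis.** The output is a fixed function of $h$, so it suffices to show that $h$ is private. Let $D,D'$ be arbitrary neighbours, and let $P,P'$ be the corresponding laws of $h$. Let $J=\mathcal H_D\cap\mathcal H_{D'}$, which contains the empty candidate.

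Every $h\in\mathcal H_D\setminus J$ has a piece $u$ that $D'$ does not support. Applying Lemma 5.1 to $D'$ gives
$$\ell_D(h-u)\le\ell_{D'}(h-u)+\tfrac1n\le\ell_{D'}(h)+\tfrac2n\le\ell_D(h)+\tfrac3n .$$
Hence $W_D(h)\le\theta e^{3\varepsilon/2}\,W_D(h-u)$. The pair $(h-u,u)$ determines $h$. Here $h-u\in\mathcal H_D$, and $u$ is one of the at most $M$ pieces supported by $D$. Summing over $h$,
$$\sum_{h\in\mathcal H_D\setminus J}W_D(h)\le M\theta e^{3\varepsilon/2}\sum_{h'\in\mathcal H_D}W_D(h').$$
So $P(J^c)\le M\theta e^{3\varepsilon/2}\le\gamma$, where $\gamma=\delta e^{-\varepsilon}/2$. By symmetry, $P'(J^c)\le\gamma$. Conditioning on $J$ therefore changes any probability under $P$ or $P'$ by at most $\gamma$.

On $J$, the ratio $W_D/W_{D'}$ lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Thus $P(O\mid J)\le e^\varepsilon P'(O\mid J)$ for every event $O$, and
$$P(O)\le P(O\mid J)+\gamma\le e^\varepsilon\big(P'(O)+\gamma\big)+\gamma\le e^\varepsilon P'(O)+\delta.\qquad∎$$

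## 6 More on related work

**Minimum distance estimation.** Step III, with its factor $3$, is the argument of Yatracos (1985); see Devroye and Lugosi (2001). Aden-Ali et al. (2021a), following Bun et al. (2019), combined it with the exponential mechanism of McSherry and Talwar (2007) for finite classes. Counting sign patterns in parameter space, as in Lemma 4.1(b), is a standard way to prove VC bounds (Goldberg and Jerrum, 1995). Compton and Li (2026) study non-private minimum distance estimators for Gaussian mixtures in Hellinger distance. Penalizing the size of a model is also classical (Barron and Cover, 1991), although here the penalty serves privacy.

**Data-dependent candidates.** Charging to $\delta$ the candidates that occur for only one of two neighbours is the principle behind the Choosing Mechanism (Beimel et al., 2013; Bun et al., 2015) and sparse selection (Ghazi et al., 2020). Moran and Yan (2026) develop a general "structural" exponential mechanism for data-dependent candidate sets, and apply it to Littlestone classes. Our privacy analysis belongs to this line of work. What we add is the deletion lemma, together with the notion of support and the loss that make it true.

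**Locating a Gaussian crudely.** Bie et al. (2022) show that $d+1$ samples locate a Gaussian up to polynomial factors. Ashtiani, Majid and Narayanan (2024) use the fact that such crude information about each component suffices for private GMM learning. Lemma 3.2 is a deterministic version of this localization, valid for every data set. Reducing local counts to the standard Gaussian by an affine map goes back to the covers of Bun et al. (2019) and Aden-Ali et al. (2021a).

## References

- I. Aden-Ali, H. Ashtiani, G. Kamath (2021a). On the sample complexity of privately learning unbounded high-dimensional Gaussians. *ALT*.
- I. Aden-Ali, H. Ashtiani, C. Liaw (2021b). Privately learning mixtures of axis-aligned Gaussians. *NeurIPS*.
- M. Afzali, H. Ashtiani, C. Liaw (2024). Mixtures of Gaussians are privately learnable with a polynomial number of samples. *ALT*.
- M. Afzali, H. Ashtiani, C. Liaw (2025). Agnostic private density estimation for GMMs via list global stability. *ALT*. arXiv:2407.04783.
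- M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal (2026). Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
- H. Ashtiani, S. Ben-David, A. Mehrabian (2018). Sample-efficient learning of mixtures. *AAAI*.
- H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67(6).
- H. Ashtiani, M. Majid, S. Narayanan (2024). Sample-efficient private learning of mixtures of Gaussians. *NeurIPS*. arXiv:2411.02298.
- A. Barron, T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37(4).
- A. Beimel, K. Nissim, U. Stemmer (2013). Private learning and sanitization: pure vs. approximate differential privacy. *APPROX-RANDOM*.
- A. Bie, G. Kamath, V. Singhal (2022). Private estimation with public data. *NeurIPS*.
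- M. Bun, K. Nissim, U. Stemmer, S. Vadhan (2015). Differentially private release and learning of threshold functions. *FOCS*.
- M. Bun, G. Kamath, T. Steinke, Z. S. Wu (2019). Private hypothesis selection. *NeurIPS*.
- S. Compton, J. Li (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.
- L. Devroye, L. Györfi, G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor (2006a). Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*.
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006b). Calibrating noise to sensitivity in private data analysis. *TCC*.
- C. Dwork, A. Roth (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9(3–4).
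- B. Ghazi, R. Kumar, P. Manurangsi (2020). Differentially private clustering: tight approximation ratios. *NeurIPS*.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi (2021). Sample-efficient proper PAC learning with approximate differential privacy. *STOC*.
- P. Goldberg, M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- F. McSherry, K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- S. Moran, C. Yan (2026). Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13(2).

## Appendix A: The reduction to list global stability

Nothing above depends on this appendix. Afzali et al. (2025) prove the following statement with factor $7C$, assuming accuracy $\alpha/(3+4C)\le\alpha/7$. We keep their voting over blocks, which comes from Ghazi et al. (2021). One run of AboveThreshold replaces the binary search, the Choosing Mechanism and composition.

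**Theorem A.1.** Let $C\ge1$, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$. Suppose an algorithm maps $m$ samples to a list of at most $L$ distributions. Suppose also that for every $g$, some fixed $\tilde g$ with $d_{\rm TV}(\tilde g,g)\le C\inf_{f\in\mathcal F}d_{\rm TV}(f,g)+\alpha/7$ is listed with probability at least $0.91$. Then $\mathcal F$ has an $(\varepsilon,\delta)$-DP $3C$-agnostic $(n,\alpha,\beta)$-learner with
$$n=\tilde O\left(\frac{\log(2L/\delta\beta)}\varepsilon\Big(m+\frac{\log 2L}{\alpha^2}\Big)\right).$$

*Proof.* Let $a=\alpha/7$, and split the data into $T$ blocks. Block $i$ uses $m$ points to produce a list $\mathcal L_i$, and $O(\log(2L)/a^2)$ further points to form an empirical measure $\hat g_i$. Its *test sets* are the at most $L^2$ sets $\{f>f'\}$ with $f,f'\in\mathcal L_i$, where densities are taken with respect to $f+f'$. For $h\in\mathcal L_i$, let $e_i(h)$ be the maximum of $|h(A)-\hat g_i(A)|$ over these sets. For $r\in\{a,2a,\dots,\lceil1/a\rceil a\}$, put
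$$c(r,h)=|\{i:h\in\mathcal L_i,\ e_i(h)\le r\}|.$$

Draw $Z\sim\mathrm{Lap}(2/\varepsilon)$ and independent $Z_{r,h}\sim\mathrm{Lap}(4/\varepsilon)$. Scan the pairs $(r,h)$ with $h\in\bigcup_i\mathcal L_i$ by increasing $r$, breaking ties uniformly at random. Return $h$ from the first pair with $c(r,h)+Z_{r,h}\ge T/2+Z$, or a fixed default if there is none. For a fixed sequence of queries of sensitivity one, this procedure is AboveThreshold, which is $(\varepsilon,0)$-DP (Dwork and Roth, 2014, Theorem 3.23).

Let $E$ be the event that all the noise variables are less than $T/8$ in absolute value. For a scan over at most $(T+1)L$ distributions,
$$\Pr[E^c]\le\big(1+(T+1)L\lceil1/a\rceil\big)e^{-\varepsilon T/32}\le\beta\delta/4$$
for a suitable $T=O\big(\varepsilon^{-1}\log(2L/\alpha\beta\delta\varepsilon)\big)$. On $E$, pairs with count at most $T/4$ fail, and pairs with count at least $3T/4$ pass.

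**Utility analysis.** Let $\Delta=d_{\rm TV}(\tilde g,g)$. Call block $i$ *good* if $\tilde g\in\mathcal L_i$ and $|\hat g_i(A)-g(A)|\le a$ on all its test sets. By Hoeffding's inequality, each block is good with probability at least $0.9$. By the same inequality, at least $3T/4$ blocks are good with probability at least $1-\beta/2$. Assume this event and $E$.

Good blocks have $e_i(\tilde g)\le\min(1,\Delta+a)$. So the scan stops at a pair with $r\le\Delta+2a$ and $c(r,h)>T/4$. Some good block $i$ contributes to this count, and therefore $d_{\rm TV}(h,\tilde g)\le e_i(h)+e_i(\tilde g)\le2\Delta+3a$. It follows that $d_{\rm TV}(h,g)\le3\Delta+3a\le3C\cdot\mathrm{OPT}+\alpha$.

**Privacy analysis.** Fix two neighbours and the coins of the list algorithm. Enlarge both scans to the union of the lists from the two data sets, which has at most $(T+1)L$ members. The counts differ by at most one, so the enlarged scans are $(\varepsilon,0)$-indistinguishable. On $E$, each enlarged scan returns the same output as the original one, because the added pairs have count zero. The algorithm is therefore $(\varepsilon,(1+e^\varepsilon)\delta/4)$-DP, and $1+e^\varepsilon<4$. ∎
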